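# Sharp Adaptation from Prespecified Linear Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear functional of a signal in Gaussian white noise of level $\varepsilon$ is estimated adaptively, on a scale of classes satisfying the assumptions of Klemelä and Tsybakov (2001). We ask how many linear statistics, chosen before the data are seen, are needed to attain their exact constant. For a nonrandom choice, the constant is attainable if and only if the number of statistics divided by $\log(1/\varepsilon)$ tends to infinity. For a random choice, with the risk averaged over that choice, the order $\log(1/\varepsilon)$ is necessary and sufficient. For Sobolev classes, in the smoothness range covered by those assumptions, we find the exact minimax constant for $\theta\log(1/\varepsilon)$ nonrandom statistics and every $\theta>0$. It is expressed through a ratio of theta functions, and its excess over the unrestricted constant decays exponentially in $\theta$. For Taylor classes of smoothness at most 2 and Hölder classes of smoothness at most 1, the excess has exact order $\theta^{-3}$.

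Mathematics Subject Classifications: 62G05, 62G20, 41A20
Key Words: Adaptive estimation, Bandwidth grid, Exact constants, Optimal recovery, Rational approximation.
Short title: Linear Statistics and Sharp Adaptation

## 1 Introduction

Many adaptive procedures work in two stages. The data are reduced to a finite family of linear estimates, and a nonlinear rule then turns this family into one estimate. This paper concerns the first stage. How many linear statistics must be kept if nothing is to be lost in the exact asymptotics of the risk, and what is lost if fewer are kept?

We observe
$$dY(x)=f(x)\,dx+\varepsilon\,dW(x),\qquad x\in\mathbf R^d,\tag{1}$$
and estimate a linear functional $T(f)$, such as a value or a derivative of $f$ at a point. The smoothness $s\in[s_*,s^*]$ of $f$ is unknown. Put $\ell=\log(1/\varepsilon)$.

Lepski (1990) and Brown and Low (1996) showed that adaptation costs a logarithmic factor in the rate. Cai and Low (2005) developed a general theory of such rates. Exact constants were found by Lepski and Spokoiny (1997) and Tsybakov (1998). Klemelä and Tsybakov (2001), cited below as KT, obtained them for general scales, using the link with optimal recovery described by Donoho (1994).

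KT point out that a grid of bandwidths of geometric type is enough for sharp adaptation. Their grids have at least order $\ell^{\gamma}$ points, with $\gamma>1$. This leaves open whether order $\ell$ would do, and whether statistics other than kernel estimates would do better. Under the assumptions of KT, and for arbitrary linear statistics chosen independently of the data, we prove the following.

* With a nonrandom choice of $m$ statistics, sharp adaptation is possible if and only if $m/\ell\to\infty$.
* A random shift of the grid makes $O(\ell)$ statistics sufficient. No smaller order is possible.
* On the Sobolev scale treated by KT, the best constant attainable with $\theta\ell$ nonrandom statistics is given by an explicit equation. Locally geometric grids of optimal recovery kernels are asymptotically optimal among all such systems of statistics.

Other restrictions on the available information have been studied. Szabó and van Zanten (2020) and Cai and Wei (2021) treat adaptation under communication constraints, and Quan and Lin (2022) treat memory constraints. These are results on rates. Zhu and Lafferty (2018) find exact constants for $L_2$ estimation with a limited number of bits. We know of no earlier lower bound relating the adaptive constant to the number of linear statistics.

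Several tools are borrowed. The eigenvalue count in Lemma 3 is in the spirit of Landau (1967). Our first estimator is a variant of the confidence interval rule of Goldenshluger and Nemirovski (1997). The Sobolev result uses Chebyshev alternation, Loewner matrices [see Antoulas and Anderson (1986)] and the rational interpolation formula behind rational Krylov methods [see Druskin, Knizhnerman and Zaslavsky (2009)]. The factor $\sin\pi\kappa$ in Theorem 3 is familiar from rational approximation of $x^\kappa$ [Stahl (2003)].

## 2 Assumptions and preliminaries

Let $0\le r<s_*<s^*<\infty$, $0<L_*<L^*<\infty$, and $\mathcal F_\nu=\{f:\rho_s(f)\le L\}$ for $\nu=(s,L)$. We write $\|\cdot\|$ for the norm of $L_2(\mathbf R^d)$ and put
$$a=r+\frac d2,\qquad \beta=\beta(s)=s+\frac d2,\qquad \kappa=\kappa(s)=\frac{s-r}{\beta}=1-\frac a\beta,\qquad H=\log\frac{\beta^*}{\beta_*}.$$
Stars indicate values at $s_*$ and $s^*$. For $K\in L_2$ let
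$$K_h=h^{-d-r}K(\cdot/h),\qquad b_s(K)=\sup_{\rho_s(f)\le1}\Big|\int Kf-T(f)\Big|.$$

The following conditions, for $s,s'\in[s_*,s^*]$, are implied by Assumptions 1–4 of KT; see their (6), (7) and Lemma 2.

**Assumption A.** *$\rho_s$ is a seminorm and $T$ is linear. For $c>0$, $\rho_s(f(c\,\cdot))=c^s\rho_s(f)$ and $T(f(c\,\cdot))=c^rT(f)$.*

**Assumption B.** *There are $g_s$ with $\|g_s\|=1$, $\rho_s(g_s)\le1$, and a positive multiple $K_s$ of $g_s$, such that*
$$E(s):=T(g_s)=b_s(K_s)+\|K_s\|.$$
*The map $s\mapsto K_s$ is continuous in $L_2$.*

**Assumption C.** *$b_s(K_{s'})$ is bounded for $s'\le s$, and $b_s(K_{s'})\le(1+o(1))\,b_s(K_s)$ uniformly as $|s-s'|\to0$.*

As in KT, the estimates $\int K_{s,h}\,dY$ are taken to be defined for all signals in the scale. For every $K$,
$$b_s(K_h)=h^{s-r}b_s(K),\qquad \|K_h\|=h^{-a}\|K\|,\qquad b_s(K_h)+\|K_h\|\ge E(s).\tag{2}$$
The inequality follows by testing on $g_s$. For $K=K_s$ it is an equality at $h=1$, so differentiation in $h$ gives
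$$\|K_s\|=\kappa E(s),\qquad b_s(K_s)=(1-\kappa)E(s).\tag{3}$$
In particular $E$ is positive and continuous.

Fix $p>0$ and define
$$\lambda(s)=2p(\kappa^*-\kappa),\qquad \tilde\varepsilon(s)=\varepsilon\sqrt{\lambda(s)\ell},\qquad \psi_\nu=E(s)L^{1-\kappa}\tilde\varepsilon(s)^\kappa .$$
With $B_q=[s_*,q]\times[L_*,L^*]$, the adaptive risk of a procedure $\hat T=(\hat T_\varepsilon)$ is
$$\mathcal R(\hat T)=\sup_{s_*<q<s^*}\ \limsup_{\varepsilon\to0}\ \sup_{\nu\in B_q}\ \sup_{f\in\mathcal F_\nu}\psi_\nu^{-p}\,\mathbf E_f|\hat T_\varepsilon-T(f)|^p .$$
Theorem 1 of KT shows that the minimum of $\mathcal R$ is 1. We call $\hat T$ *sharp adaptive* if $\mathcal R(\hat T)\le1$.

Bandwidths are indexed by $\tau=\log(1/h)$. The point $\tau_\nu=\beta^{-1}\log(L/\tilde\varepsilon(s))$ satisfies, uniformly on $B_q$,
$$Le^{-(s-r)\tau_\nu}=\tilde\varepsilon(s)e^{a\tau_\nu}=\frac{\psi_\nu}{E(s)},\qquad \tau_\nu=\frac{\ell}{\beta}-\frac{\log\ell}{2\beta}+O(1).\tag{4}$$

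The dilations $U_\tau g=e^{d\tau/2}g(e^\tau\cdot)$ are unitary. In logarithmic polar coordinates they are translations, so
$$\langle U_\tau g_s,g_s\rangle=\int e^{i\tau\xi}S_s(\xi)\,d\xi,\qquad S_s(\xi)=\frac1{2\pi}\int_{|v|=1}\Big|\int e^{(d/2-i\xi)u}g_s(e^uv)\,du\Big|^2dv.\tag{5}$$
By Plancherel's theorem, $S_s$ is an even probability density and depends continuously on $s$ in $L_1$. Put
$$\Gamma(\theta)=\inf_{s_*\le s\le s^*}\ \sup_{y>0}\Big\{\int\min(S_s,y)\,d\xi-\frac{2\pi\theta\beta(s)}{H}\,y\Big\}.\tag{6}$$

## 3 Results

A procedure is *based on $m_\varepsilon$ linear statistics* if $\hat T_\varepsilon$ is a measurable function of
$$\int\phi_1\,dY,\ \dots,\ \int\phi_{m_\varepsilon}\,dY$$
and of an auxiliary random variable independent of $Y$. The functions $\phi_j\in L_2$ may depend on $\varepsilon$ and on the auxiliary variable. If they do not depend on the latter, the statistics are called *fixed*. We write $V$ for the span of the $\phi_j$ and $P_V$ for the orthogonal projection onto it. Expectations include the auxiliary variable.

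Let $R(\theta)$ be the infimum of $\mathcal R(\hat T)$ over procedures based on fixed statistics with $\limsup m_\varepsilon/\ell<\theta$.

**Theorem 1** *Let Assumptions A–C hold and $p>0$. For every $\theta>0$,*
$$1<(1-\Gamma(\theta))^{-p\kappa_*/2}\le R(\theta)\le\exp\Big(\frac{pH^2}{8\theta^2}\Big).$$
*A sharp adaptive procedure based on $m_\varepsilon$ fixed statistics exists if and only if $m_\varepsilon/\ell\to\infty$.*

Now allow a random choice of the $\phi_j$. Let $\theta_c(p)$ be the infimum of $\limsup m_\varepsilon/\ell$ over all sharp adaptive procedures of this kind.

**Theorem 2** *Let Assumptions A–C hold and $p>0$. Then*
$$0<\theta_c(p)\le H\sqrt{p/8}.$$
*Every $\theta>\theta_c(p)$ satisfies $\Gamma(\theta)\le2/(2+p\kappa_*)$. In particular $\theta_c(p)\to\infty$ as $p\to\infty$.*

All our upper bounds come from one construction. An *interpolation rule* consists of a continuous step $\Delta(s)>0$, an integer $n$, a bounded function $\Xi$ on $[0,1)$, and kernels $Q^{s,t}$, measurable in $t\in[0,1)$, with three properties.

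(R1) $Q^{s,t}$ is a linear combination of the $K_{s,h}$ with $\log(1/h)=(t+j)\Delta(s)/\beta(s)$, $|j|\le n$.

(R2) $b_s(Q^{s,t})+\|Q^{s,t}\|\le\Xi(t)E(s)$.

(R3) $b_s(Q^{s',t})$ is bounded for $s'\le s$, and $b_s(Q^{s',t})\le b_{s'}(Q^{s',t})+o(1)$ uniformly as $|s-s'|\to0$.

The *cost* of the rule is $\int_{s_*}^{s^*}ds/(\beta(s)\Delta(s))$.

The *basic rule* has constant $\Delta$ and takes $Q^{s,t}=K_{s,h}$ with $\log(1/h)=t\Delta/\beta$. Its cost is $H/\Delta$, and (R3) follows from Assumption C and (3). By (2), (3) and Hoeffding's lemma, it satisfies (R2) because
$$\kappa e^{(1-\kappa)t\Delta}+(1-\kappa)e^{-\kappa t\Delta}\le\exp(t^2\Delta^2/8)=:\Xi(t).\tag{7}$$

Given a rule, put $\tau^-=\ell/\beta^*$ and $\tau^+=\ell/\beta_*$. Cut $[\tau^-,\tau^+]$ into $\lceil\sqrt\ell\rceil$ equal blocks $I$, and define $s_I$ by $\beta(s_I)=\ell/\inf I$. For a shift $\zeta\in[0,1)$ and $\tau\in I$, let $t(\tau)$ be the fractional part of $\zeta-\tau\beta(s_I)/\Delta(s_I)$. Set
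$$X(\tau)=\int Q^{s_I,t(\tau)}_{e^{-\tau}}\,dY,\qquad \sigma(\tau)=\varepsilon e^{a\tau}\|Q^{s_I,t(\tau)}\|,\qquad \eta(\tau)=\sigma(\tau)\sqrt{2pa(\tau-\tau^-)}.$$

By (R1), all $X(\tau)$ with $\tau\in I$ are combinations of $|I|\beta(s_I)/\Delta(s_I)+O(1)$ kernel estimates, whose bandwidths form a geometric progression. The whole family is therefore computed from $(\text{cost}+o(1))\ell$ statistics. Let $\mathcal T$ be the grid of step $1/\lceil\ell\rceil$ in $[\tau^-,\tau^+]$ that starts at $\tau^-$.

*The projection estimator.* Take $\zeta=0$. Start from the value 0 and run through $\mathcal T$ in increasing order. At $\tau$, replace the current value by the nearest point of $[X(\tau)-\eta(\tau),X(\tau)+\eta(\tau)]$. Output the last value.

*The randomized estimator.* Take $\zeta$ uniform. Let the pilot $\bar T$ be the projection estimator for a basic rule of arbitrarily small fixed cost. Say that there is an alarm at $\tau$ if $|X(\tau)-\bar T|>\eta(\tau)$. Let $\hat\tau$ be the last alarm in $\mathcal T$, or $\tau^-$ if there is none. Output
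$$\frac1v\sum_{i=1}^vX(\hat\tau+i),\qquad v=\lceil\log\log\ell\rceil,$$
where arguments beyond $\max\mathcal T$ are replaced by $\max\mathcal T$.

**Proposition 1** *Under Assumptions A–C, for any interpolation rule:*

*(i) the projection estimator has $\mathcal R\le\sup_t\Xi(t)^p$;*

*(ii) if $\Xi(t)\le e^{t/p}$ for all $t$, the randomized estimator is sharp adaptive, so $\theta_c(p)$ is at most the cost of the rule.*

**Remark 1.** A fixed grid lets a signal slightly above the critical size hide between two bandwidths. A shifted grid detects it with positive probability, and after detection the error is negligible. This gain pays for the cases where the signal is missed. Averaging the estimator over the shift would remove the randomness, but would require all the shifted grids.

**Remark 2.** Our lower bounds do not cover statistics chosen sequentially from the data.

## 4 Examples

**1. Sobolev classes.** Let $\hat f$ be the unitary Fourier transform. Take $\rho_s(f)=\||\omega|^\beta\hat f\|$ for $f\in L_2$, and $T(f)=f^{(\alpha)}(0)$ with $|\alpha|=r$. By Propositions 1 and 2 of KT, Assumptions A–C hold if
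$$s_*>\max\{r,\ (s^*-r-d)/2\}.\tag{8}$$
Define
$$\Theta_\Delta(t)=\sum_{k\in\mathbf Z}e^{-\Delta(t+k)^2},\qquad \Lambda(\kappa,\Delta)=\max_{t\in\mathbf R}\frac{\Theta_\Delta(t+\kappa)}{\Theta_\Delta(t)}.$$
By Lemma 4 below, for $M>1$ the equation $\Lambda(\kappa(s),\Delta)=M$ has a unique solution $\Delta(s,M)$. This solution is continuous and increases from 0 to $\infty$ with $M$.

**Theorem 3** *Consider the Sobolev scale under (8), and let $p>0$.*

*(i) For every $\theta>0$, $R(\theta)=M^p$, where $M$ is the unique solution of*
$$\int_{s_*}^{s^*}\frac{ds}{\beta(s)\,\Delta(s,M)}=\theta.\tag{9}$$

*(ii) As $\theta\to\infty$,*
$$R(\theta)-1\sim4p\,\exp\Big\{\frac1H\int_{s_*}^{s^*}\log\sin(\pi\kappa(s))\,\frac{ds}{\beta(s)}\Big\}\;e^{-\pi^2\theta/H}.$$

*(iii) As $p\to\infty$, $\theta_c(p)=\pi^{-2}H\log p+O(1)$.*

**2. Taylor and Hölder classes.** Let $T(f)=f(0)$. The Taylor seminorm is $\sup_x|f(x)-P(x)|/|x|^s$, where $P$ is the Taylor polynomial of $f$ at 0 of degree less than $s$. The Hölder seminorm is $\sup_{x\ne y}|f(x)-f(y)|/|x-y|^s$. By Propositions 3–5 of KT, Assumptions A–C hold for $s^*\le2$ and $s^*\le1$ respectively, with
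$$g_s(x)=(E(s)-|x|^s)_+,\qquad K_s=g_s\Big/\int g_s .$$

**Theorem 4** *For the Taylor scale with $s^*\le2$ and the Hölder scale with $s^*\le1$, we have $R(\theta)-1\asymp\theta^{-3}$ as $\theta\to\infty$ with $p$ fixed, and $\theta_c(p)\asymp p^{1/3}$ as $p\to\infty$.*

We do not determine the exact value of $R(\theta)$ on these two scales, or of $\theta_c(p)$ on any scale.

## 5 Lemmas

Below, $c$ and $C$ are positive constants that do not depend on $\varepsilon$ and may change from line to line. The first lemma is the usual two-point argument for adaptation, applied to the projected data.

**Lemma 1** *Let $q<s^*$, $0<x<1$ and $A>0$. Suppose that, along a sequence $\varepsilon\to0$, nonrandom $\nu=(s,L)\in B_q$ and $f\in\mathcal F_\nu\cap L_2$ satisfy $T(f)\ge A\psi_\nu$. Then every procedure based on linear statistics satisfies*
$$\mathcal R(\hat T)\ge A^p\limsup\mathbf P\big(\|P_Vf\|\le x\tilde\varepsilon(s)\big).$$

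*Proof.* Assume $\mathcal R<\infty$. Pass to a subsequence on which the upper limit is a limit and $s\to s_0$. Fix $0<\gamma<A$, and put $D=\{|\hat T_\varepsilon|>\gamma\psi_\nu\}$ and $G=\{\|P_Vf\|\le x\tilde\varepsilon(s)\}$.

The zero function lies in $\mathcal F_{q',L_*}$ for every $q'<s^*$. Markov's inequality gives $\mathbf P_0(D)\le C\psi_{q',L_*}^p/\psi_\nu^p$. Letting $q'\uparrow s^*$, we get
$$\mathbf P_0(D)\le\exp\{-\lambda(s_0)\ell/2+o(\ell)\}.$$

Given the auxiliary variable, the likelihood ratio of the statistics under $f$ against 0 is $\exp(u\xi+u^2/2)$. Here $u=\|P_Vf\|/\varepsilon$, and $\xi$ is standard normal under $\mathbf P_f$. Hence
$$\mathbf P_f(D\cap G)\le\mathbf P(\xi>\ell^{1/4})+e^{x^2\lambda(s_0)\ell/2+o(\ell)}\,\mathbf P_0(D)\to0.$$
On $G\setminus D$ the error is at least $(A-\gamma)\psi_\nu$. Let $\gamma\to0$. □

**Lemma 2** *$\Gamma(\theta)>0$ for all $\theta>0$, and $\Gamma(\theta)\to1$ as $\theta\to0$.*

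*Proof.* We have $K_{s,e^{-\tau}}=\kappa E(s)e^{a\tau}U_\tau g_s$. For $\tau\ge0$, (2) and (3) give $|\int K_{s,e^{-\tau}}g_s|\le2E(s)$. Therefore
$$|\langle U_\tau g_s,g_s\rangle|\le2\kappa_*^{-1}e^{-a|\tau|}.$$
By (5), $S_s$ is real analytic and bounded uniformly in $s$. Taking $y$ equal to this bound gives $1-C\theta\le\Gamma(\theta)\le1$.

Analyticity implies $S_s>0$ almost everywhere, so $y^{-1}\int\min(S_s,y)\to\infty$ as $y\to0$. Thus the supremum in (6) is positive for each $s$. It is lower semicontinuous in $s$, so its infimum is positive. □

**Lemma 3** *Let $\liminf m_\varepsilon/\ell<\theta$. There are $s_0\in(s_*,s^*)$, a sequence $\varepsilon\to0$ and nonrandom $\tau_\varepsilon$ with $\ell/\tau_\varepsilon\to\beta(s_0)$, such that*
$$\limsup\mathbf E\|P_VU_{\tau_\varepsilon}g_{s_0}\|^2\le1-\Gamma(\theta).$$

*Proof.* Take $\theta'<\theta$ and a sequence with $m_\varepsilon\le\theta'\ell$. Choose $\beta_*<\beta_1<\beta_2<\beta^*$ so that $H'=\log(\beta_2/\beta_1)$ satisfies $\theta'/H'<\theta/H$. Cut $[\ell/\beta_2,\ell/\beta_1]$ into $\lceil\sqrt\ell\rceil$ equal intervals $I$. Let $\Pi_I$ be restriction to $\{x:-\log|x|\in I\}$, and put $m_I=\mathbf E\operatorname{tr}(\Pi_IP_V\Pi_I)$.

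Since $\sum_Im_I\le\theta'\ell$, some $I$ has $m_I\le(\theta'\ell/H')\int_Id\tau/\tau$. Along a subsequence, $\ell/\tau\to\beta(s_0)$ uniformly on this $I$, and eventually
$$m_I/|I|\le\theta\beta(s_0)/H.\tag{10}$$

Write $g=g_{s_0}$ and $S=S_{s_0}$. Define $A:L_2(I)\to L_2(\mathbf R^d)$ by $A\phi=\int_I\phi(\tau)U_\tau g\,d\tau$. Let $(\mu_j,e_j)$ be the orthonormal eigenpairs of $A^*A$, and put $\check e_j(\xi)=\int_Ie_j(\tau)e^{i\tau\xi}d\tau$. By (5), Plancherel's theorem and Bessel's inequality,
$$\mu_j=\int S|\check e_j|^2,\qquad\int|\check e_j|^2=2\pi,\qquad\sum_j|\check e_j|^2\le|I|.$$
Hence $\sum_j(\mu_j-2\pi y)_+\le|I|\int(S-y)_+$ for every $y>0$.

The operator $\Pi_IP_V\Pi_I$ lies between 0 and the identity. Evaluating the trace in an eigenbasis of $AA^*$ gives
$$\int_I\mathbf E\|P_V\Pi_IU_\tau g\|^2d\tau=\mathbf E\operatorname{tr}(\Pi_IP_V\Pi_IAA^*)\le2\pi y\,m_I+|I|\int(S-y)_+ .$$

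The norm $\|U_\tau g-\Pi_IU_\tau g\|$ tends to 0 as the distance from $\tau$ to the complement of $I$ grows. So $\Pi_I$ can be deleted on the left at the price of $o(|I|)$. Choose $\tau_\varepsilon\in I$ where the resulting integrand does not exceed its mean. It remains to use (10) and $\int(S-y)_+=1-\int\min(S,y)$. □

The other lemmas serve the Sobolev scale. For $0<\kappa<1$ and $z=e^{2\Delta}$, consider the 1-periodic function
$$\Phi(t)=\sum_{k\in\mathbf Z}\frac{z^{\kappa(t+k)}}{1+z^{t+k}}.$$

**Lemma 4** *(i) $\max\Phi/\min\Phi=\Lambda(\kappa,\Delta)^2$. Every minimum point $t_0\in[0,1)$ satisfies $\kappa<2t_0<1+\kappa$, with a margin that is uniform on compact sets of $(\kappa,\Delta)$.*

*(ii) $\Lambda$ is continuous and increases strictly from 1 to $\infty$ with $\Delta$.*

*(iii) As $\Delta\to0$, locally uniformly in $\kappa$,*
$$\Lambda-1\sim4\sin(\pi\kappa)e^{-\pi^2/\Delta},\qquad\sup_t|(\log\Phi)'(t)|\le Ce^{-\pi^2/\Delta}.$$

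*Proof.* We use these standard facts about $\Theta=\Theta_\Delta$ [Whittaker and Watson (1927), Chapter 21]. It is even, 1-periodic and strictly decreasing on $[0,1/2]$. It satisfies $\Theta(t+i\pi/\Delta)=e^{\pi^2/\Delta-2\pi it}\Theta(t)$. Its zeros are simple and lie at $1/2+i\pi/(2\Delta)$ modulo $1$ and $i\pi/\Delta$.

Put $F(t)=\Theta(t+\frac12-\kappa)/\Theta(t+\frac12)$. Both $\Phi$ and $F$ have period 1, are multiplied by $e^{2\pi i\kappa}\ne1$ under the shift $i\pi/\Delta$, and have the same simple poles. For a suitable $C$, the function $\Phi-CF$ is entire and bounded. It is thus constant, and the multiplier forces it to vanish. This is Kronecker's identity $\Phi=CF$.

Since $\Theta$ is even, the range of $F$ on $\mathbf R$ is $[1/\Lambda,\Lambda]$. Also $F(t)<1$ exactly when $t-\kappa$ is closer to $\mathbf Z$ than $t$ is. On $[0,1)$ this means $\kappa<2t<1+\kappa$. Compactness gives the uniform margin, and (i) follows.

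For $\Delta'<\Delta$, the function $\Theta_{\Delta'}$ is a convolution of $\Theta_\Delta$ with a positive kernel on the circle. This convolution makes the inequality $\Theta_\Delta(\cdot+\kappa)\le\Lambda\Theta_\Delta$ strict, which proves monotonicity. Further, $\Lambda\ge\Theta(0)/\Theta(\kappa)\to\infty$ as $\Delta\to\infty$. The remaining claims follow from Poisson's formula
$$\Theta(t)=\sqrt{\pi/\Delta}\,\Big(1+2\sum_{k\ge1}e^{-\pi^2k^2/\Delta}\cos2\pi kt\Big).\qquad\square$$

On the Sobolev scale, write $T(f)=\int\hat f\,\overline{\chi}$, where $|\chi(\omega)|=(2\pi)^{-d/2}|\omega^\alpha|$. Fix $s$ and put $w=|\omega|^{-2\beta}$. Then
$$b_s(K)^2=\int w\,|\hat K-\chi|^2d\omega.$$
The image of $|\chi|^2d\omega$ under $w$ is $d\mu=c\,w^{\kappa-2}dw$.

For $y>0$, the criterion $b_s(K)^2+y\|K\|^2$ is minimized over $L_2$ by the kernel $K^{(y)}$ with transform $\chi w/(w+y)$. The minimum is
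$$J_0(y)=\int\frac{wy}{w+y}\,d\mu(w)=Cy^\kappa.$$
With $y_s=(1-\kappa)/\kappa$, Proposition 1 of KT and (3) give
$$K_{s,h}=K^{(y_sh^{2\beta})},\qquad J_0(y_s)=(1-\kappa)E(s)^2.\tag{11}$$

We compare $\mu$ with discrete measures $\tilde\mu=\tilde c\sum_kw_k^{\kappa-1}\delta_{w_k}$, where $w_k=w_0z^k$. For such a measure,
$$\tilde J(y):=\int\frac{wy}{w+y}\,d\tilde\mu(w)=\tilde c\,y^\kappa\,\Phi\big(\log_z(w_0/y)\big).\tag{12}$$

**Lemma 5** *Let $(s,\Delta)$ range over a compact set, let $t_0$ be as in Lemma 4, and let $\gamma>0$. There is $n$ such that, for all $0\le t<1$ and $y=z^t$, some $Q=\sum_{|j|\le n}c_jK^{(z^j)}$ with $\sum c_j=1$ and uniformly bounded $c_j$ satisfies*
$$\frac{b_s(Q)^2+y\|Q\|^2}{J_0(y)}\le\frac{\Phi(t_0-t)}{\Phi(t_0)}+\gamma t.$$

*Proof.* For $t=0$ take $Q=K^{(1)}$. Let $t>0$. Put $w_k=z^{k+t_0}$ and choose $\tilde c$ so that $\min\tilde J/J_0=1$. The minimum is attained at every $z^j$, so $\tilde J$ and $J_0$ have the same values and derivatives there. Define
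$$A(w)=\frac{\prod_{k=-n}^{n-1}(w-w_k)}{\prod_{j=-n}^n(w+z^j)},\qquad G(w)=\frac w{w+y}\Big(1-\frac{A(w)}{A(-y)}\Big).$$
The function $G$ vanishes at 0, equals 1 at infinity, and has at most simple poles at the points $-z^j$. Hence $G=\sum c_jw/(w+z^j)$ with $\sum c_j=1$. For fixed $n$ the $c_j$ are bounded, because $1/A(-y)$ contains the factor $z^j-y$.

Let $\hat Q=\chi G(w)$. Its criterion is $\int[w(1-G)^2+yG^2]\,d\mu$. Since $1-G=\sum c_jz^j/(w+z^j)$, this is a linear combination of the integrals
$$\int\frac{w^2\,d\mu}{(w+z^i)(w+z^j)},\qquad\int\frac{w\,d\mu}{(w+z^i)(w+z^j)}.$$
These are the divided differences of $J_0(y)$ and $-J_0(y)/y$ at $z^i,z^j$, or the derivatives when $i=j$. They do not change if $\mu$ is replaced by $\tilde\mu$. Making this replacement and completing the square, we get
$$b_s(Q)^2+y\|Q\|^2=\tilde J(y)+\int\frac{w^2}{w+y}\,\frac{A(w)^2}{A(-y)^2}\,d\tilde\mu(w).\tag{13}$$

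The integrand vanishes at $w_k$ for $-n\le k<n$. Comparing factors one by one gives
$$|A(-y)|\ge\frac{z^{-n(1-t_0)}}{y-1},\qquad |A(w_k)|\le\frac1{w_k}\ \ (k\ge n),\qquad|A(w_k)|\le z^{n(2t_0-1)}\ \ (k<-n).$$
So the integral in (13) is at most
$$C(y-1)^2\big(z^{n(\kappa-2t_0)}+z^{n(2t_0-1-\kappa)}\big),$$
with $C$ independent of $n$. By Lemma 4(i) this is at most $\gamma tJ_0(y)$ for large $n$. Now apply (12). □

For a finite-dimensional space $V$, let $J_V(y)$ be the minimum of $b_s(K)^2+y\|K\|^2$ over $K\in V$. When it is finite, let $K^V_y$ be the minimizer and put $k_y=K^V_y\sqrt{y/J_0(y)}$. The next lemma is the key to the exact lower bound.

**Lemma 6** *Fix $s$, $\Delta$ and $1\le M'<\Lambda(\kappa,\Delta)$. Suppose $J_V\le M'^2J_0$ on $[y_1,y_1z^N]$. On this interval $\|k_y\|\le M'$, and $k_y$ is $C$-Lipschitz in $\log y$. The interval contains points $x_1<\dots<x_N$ with $x_{j+1}/x_j\ge1+c$ and*
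$$\det\big[\langle k_{x_i},k_{x_j}\rangle\big]_{i,j=1}^N\ge c^N.$$
*The constants do not depend on $V$, $y_1$ or $N$.*

*Proof.* The norm bound is immediate. Let $D=K^V_x-K^V_y$. Since $K^V_x$ minimizes a quadratic criterion,
$$J_V(y)+(x-y)\|K^V_y\|^2=J_V(x)+\int w|\hat D|^2+x\|D\|^2.$$
Interchange $x$ and $y$. Subtracting and adding the two identities gives
$$\langle K^V_x,K^V_y\rangle=\frac{J_V(x)-J_V(y)}{x-y},\qquad\|D\|\le\frac{|x-y|}{x+y}\big(\|K^V_x\|+\|K^V_y\|\big).\tag{14}$$
The second relation yields the Lipschitz bound.

Take $w_k=y_1z^{k+t_0}$. By Lemma 4(i) we can choose $\tilde c$ so that $\tilde J/J_0$ has minimum below 1 and maximum above $M'^2$. The minima are at the points $y_1z^j$, and we fix periodically spaced maximum points between them.

The continuous function $J_V/J_0$ stays in $[1,M'^2]$. So in the $j$th period, $J_V=\tilde J$ at a point $x_j$ before the maximum and at a point $x_j'$ after it. Both sequences have consecutive ratios at least $1+c$, and $x_j\asymp x_j'\asymp w_j$. By (14),
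$$\langle k_{x_i},k_{x_j'}\rangle=c\sum_{k\in\mathbf Z}\varphi(w_k/x_i)\,\varphi(w_k/x_j'),\qquad\varphi(u)=\frac{u^{(1+\kappa)/2}}{1+u}.$$

By Cauchy's determinant formula, all minors of the matrix $[\varphi(w_k/x_i)]$ are positive, and
$$\det[\varphi(w_k/x_i)]_{i,k=1}^N=\prod_i\varphi(w_i/x_i)\prod_{i<k}\frac{(1-x_i/x_k)(1-w_i/w_k)}{(1+x_i/w_k)(1+w_i/x_k)}\ge c^N.$$
The inequality holds because the four ratios decay geometrically in $k-i$, and the two in the numerator stay away from 1. The same is true for the $x_i'$.

The Cauchy–Binet formula now gives $\det[\langle k_{x_i},k_{x_j'}\rangle]\ge c^N$. The square of this determinant is at most the product of the two Gram determinants. The Gram determinant of the $k_{x_j'}$ is at most $M'^{2N}$, and the lemma follows. □

## 6 Proofs of the results

**Proof of Proposition 1.** Fix $q<s^*$. All bounds are uniform in $\nu\in B_q$, $f\in\mathcal F_\nu$ and $\zeta$. Put $\psi=\psi_\nu$, and call a random variable *negligible* if its $p$th absolute moment is $o(\psi^p)$. Adding such a variable does not change the limiting normalized risk.

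Write $X(\tau)=T(f)+b(\tau)+Z(\tau)$, where $Z(\tau)\sim N(0,\sigma(\tau)^2)$ given $\zeta$. Put $u=\tau-\tau_\nu$, and let $\tau^\circ$ be the first point of $\mathcal T$ with $u\ge0$. By (4) it exists, and $\tau^+-\tau_\nu\to\infty$.

By (2) and (R2), the norms $\|Q^{s,t}\|$ are bounded away from 0 and $\infty$. For $u\ge0$ we have $s_I\le s+o(1)$. Thus (2), (4) and (R3) give
$$\sigma(\tau)\asymp\ell^{-1/2}\psi e^{au},\qquad\eta(\tau)\le C\psi e^{au},\tag{15}$$
$$\eta(\tau)\ge c\psi e^{au},\qquad|b(\tau)|\le C\psi e^{-(s-r)u}\qquad(u\ge0).\tag{16}$$
For $0\le u\le\sqrt\ell$ we have $s_I=s+o(1)$. Moreover $2pa(\tau^\circ-\tau^-)\sim\lambda(s)\ell$. Using (R2) and (R3) in this range, and (16) beyond it, we obtain
$$|b(\tau^\circ)|+\eta(\tau^\circ)\le\big(\Xi(t(\tau^\circ))+o(1)\big)\psi,\qquad\max_{u\ge0}|b(\tau)|\le(\sup\Xi+o(1))\psi.\tag{17}$$

Let $\Omega=\max_{\mathcal T}(|Z|-\eta)_+$. A standard normal $\xi$ has $\mathbf E(|\xi|-x)_+^p\le Ce^{-x^2/2}$ for $x\ge0$. Since $\varepsilon e^{a\tau^-}=\varepsilon^{\kappa^*}$,
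$$\mathbf E\Omega^p\le C\ell^2\varepsilon^{p\kappa^*},\qquad\text{while}\qquad\varepsilon^{\kappa^*}\le e^{-c\ell}\psi.\tag{18}$$
Hence $\Omega$ and $Z(\tau^\circ)$ are negligible.

(i) After step $\tau^\circ$ the error is at most $|b(\tau^\circ)|+\eta(\tau^\circ)+|Z(\tau^\circ)|$. After a later projection, it is at most the larger of the previous error and the distance from $T(f)$ to the new interval. That distance is at most $|b(\tau)|+\Omega$. By (17) the final error is at most
$$(\sup\Xi+o(1))\psi+|Z(\tau^\circ)|+\Omega,$$
which proves (i).

(ii) Apply the last bound to the pilot, and use $|Z|\le\eta+\Omega$. This gives $|\bar T-T(f)|\le C_0\psi+2\Omega'$, where $\Omega'$ satisfies (18). The variable $W=\min\{|\bar T-T(f)|/\psi,\,C_0\}$ is independent of $\zeta$.

If $\hat\tau<\tau<\tau_\nu$, there is no alarm at $\tau$, so $|X(\tau)-T(f)|\le|\bar T-T(f)|+C\psi e^{au}$. If $u\ge0$, we use (16). The exponential terms have sum $O(\psi)$ over points with unit spacing, and $b(\max\mathcal T)=o(\psi)$. With $Z_*=\max_{\mathcal T}|Z|/\sigma$, the error of the average is therefore at most
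$$\psi W\,\mathbf 1\{\hat\tau<\tau^\circ\}+2\Omega'+o(\psi)+CZ_*\,\varepsilon e^{a(\hat\tau+v)}.\tag{19}$$

We show that the last term is negligible. We have $\mathbf EZ_*^p\le C(\log\ell)^{p/2}$ and $\mathbf E(Z_*^p;Z_*>\ell)\le e^{-c\ell^2}$. On $\{\hat\tau\le\tau_\nu+v\}$ the term is at most $CZ_*\ell^{-1/2}e^{2av}\psi$, which is negligible.

Now let $u>v$ and fix a small $\gamma>0$. By (16), for small $\varepsilon$ an alarm at $\tau$ requires
$$|Z(\tau)|>(1-2\gamma)\eta(\tau)\qquad\text{or}\qquad2\Omega'>\gamma\eta(\tau).$$
Use the Gaussian tail for the first event and Markov's inequality with (18) for the second. Since $\gamma$ is arbitrary, the alarm has probability at most $\exp\{-pa(\tau-\tau^-)+o(\ell)\}$. Summing over $\mathcal T$, the event $\{\hat\tau>\tau_\nu+v\}$ contributes at most $e^{o(\ell)}\varepsilon^{p\kappa^*}=o(\psi^p)$ to the $p$th moment.

It remains to bound the first term of (19). If $\hat\tau<\tau^\circ$, there is no alarm at $\tau^\circ$. By (17), outside an event of probability $o(1)$ this implies $W\le(1+\gamma)e^{t(\tau^\circ)/p}$. The variable $t(\tau^\circ)$ is uniform on $[0,1)$ and independent of the bounded variable $W$. Conditioning on $W$ gives
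$$\mathbf E\big(W^p;\hat\tau<\tau^\circ\big)\le(1+\gamma)^p\max_{0\le x\le1}e^x(1-x)+o(1)=(1+\gamma)^p+o(1).$$
Let $\gamma\to0$. □

**Proof of Theorems 1 and 2.** *Upper bounds.* Apply Proposition 1 to the basic rule and use (7). Letting $\Delta\downarrow H/\theta$ gives the bound on $R(\theta)$. Taking $\Delta=\sqrt{8/p}$ gives the bound on $\theta_c(p)$.

Suppose $m_\varepsilon/\ell\to\infty$, and take $q_k\uparrow s^*$. For each $k$ and all small enough $\varepsilon$, the projection estimator with $\Delta=1/k$ uses at most $m_\varepsilon$ statistics and has normalized risk at most $e^{p/(8k^2)}+1/k$ on $B_{q_k}$. Letting $k$ grow slowly enough as $\varepsilon\to0$ gives a sharp adaptive procedure.

*Lower bounds.* Let $\liminf m_\varepsilon/\ell<\theta$, and take $s_0$ and $\tau_\varepsilon$ from Lemma 3. Put $\pi_\varepsilon=\|P_VU_{\tau_\varepsilon}g_{s_0}\|$. Fix $0<x<1$ and $1<A<1/x$. By the intermediate value theorem, the equation
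$$A\tilde\varepsilon(s)e^{\beta(s)\tau_\varepsilon}=L_*$$
has a solution $s=s_\varepsilon\to s_0$. The function $f=A\tilde\varepsilon(s)U_{\tau_\varepsilon}g_s$ lies in $\mathcal F_\nu$ for $\nu=(s,L_*)$, and $T(f)=A^{\kappa(s)}\psi_\nu$. Also $\|P_Vf\|\le A\tilde\varepsilon(s)(\pi_\varepsilon+o(1))$. Applying Lemma 1 and letting $A\uparrow1/x$, we find
$$\limsup\mathbf P(\pi_\varepsilon\le x)\le\mathcal R(\hat T)\,x^{p\kappa_*}.\tag{20}$$

For fixed statistics, the left side equals 1 whenever $x^2>1-\Gamma(\theta)$. With Lemma 2 this proves the lower bound on $R(\theta)$. Only the lower limit of $m_\varepsilon/\ell$ was used, so it also proves that $m_\varepsilon/\ell\to\infty$ is necessary.

For a sharp adaptive procedure with random statistics, Lemma 3, (20) and Fatou's lemma give
$$\Gamma(\theta)\le\limsup\int_0^1\mathbf P(\pi_\varepsilon^2\le y)\,dy\le\int_0^1y^{p\kappa_*/2}dy=\frac2{2+p\kappa_*}.$$
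The remaining claims follow from Lemma 2, since $\Gamma$ does not depend on $p$. □

**Proof of the upper bound in Theorem 3(i).** Let $M'>M$ and $\Delta(s)=\Delta(s,M')$. Let $Q^{s,t}$ be the kernel of Lemma 5, dilated so that $y$ becomes $y_s$. By (11) it satisfies (R1). The Cauchy–Schwarz inequality gives
$$(b_s(Q)+\|Q\|)^2\le\frac{b_s(Q)^2}{1-\kappa}+\frac{\|Q\|^2}\kappa\le E(s)^2\Big(\frac{\Phi(t_0-t)}{\Phi(t_0)}+\gamma t\Big).\tag{21}$$
By Lemma 4(i), (R2) holds with $\Xi^2=M'^2+\gamma$.

The coefficients are bounded and sum to 1, so
$$|\hat Q^{s',t}-\chi|\le C|\chi|\min(1,|\omega|^{2\beta(s')})\le C|\hat K_{s'}-\chi|.$$
The first part of (R3) follows from Assumption C and the second from dominated convergence. The cost is less than $\theta$ by (9). Apply Proposition 1(i), then let $\gamma\to0$ and $M'\downarrow M$. □

**Proof of the lower bound in Theorem 3(i).** Let $\hat T$ be based on fixed statistics, with $\mathcal R(\hat T)<M^p$. We show that $\liminf m_\varepsilon/\ell$ is at least the integral in (9). Choose
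$$\max\{1,\mathcal R(\hat T)^{1/p}\}<M_1<M_2<M_3<M.$$

*Step 1: $V$ contains good kernels.* Fix $q<s^*$. For small $\varepsilon$ and all $\nu\in B_q$,
$$T(f)\le M_1\psi_\nu\max\{\rho_s(f)/L,\ \|P_Vf\|/\tilde\varepsilon(s)\}\qquad\text{whenever }\rho_s(f)<\infty.$$
Otherwise Lemma 1, applied to suitable multiples of the offending functions, would give $\mathcal R\ge M_1^p$.

Extend the functional $(f,P_Vf)\mapsto T(f)$ to the product space by the Hahn–Banach theorem. This gives $K\in V$ with $Lb_s(K)+\tilde\varepsilon(s)\|K\|\le M_1\psi_\nu$. Write $K=Q_h$ with $h=e^{-\tau_\nu}$. By (2) and (4),
$$b_s(Q)+\|Q\|\le M_1E(s).\tag{22}$$

*Step 2: freezing the smoothness.* For $s'\le s$,
$$b_{s'}(Q)^2-b_s(Q)^2\le2\int_{|\omega|>1}\big(|\omega|^{-2\beta(s')}-|\omega|^{-2\beta(s)}\big)\big(|\hat Q|^2+|\chi|^2\big)\,d\omega.$$
The right side tends to 0 as $s-s'\to0$, uniformly over bounded $\|Q\|$. So there is $\delta>0$ such that (22) implies $b_{s'}(Q)+\|Q\|\le M_2E(s')$ for $0\le s-s'\le\delta$.

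Take disjoint closed intervals $[s_i,s_i']\subset(s_*,q)$, $i=1,\dots,i_0$, of positive length at most $\delta$. Put $I_i=\{\tau_{s,L_*}:s_i\le s\le s_i'\}$, numbered from left to right. By (4) these intervals are separated by gaps of length at least $c\ell$.

Fix $i$, and until Step 4 let $s=s_i$. For every $u\in I_i$,
$$\inf_{K\in V}\big\{e^{(s-r)u}b_s(K)+e^{-au}\|K\|\big\}\le M_2E(s).\tag{23}$$
Let $\mathcal C\subset\mathbf R^2$ be the closure of the set of points that dominate $(b_s(K),\|K\|)$ coordinatewise for some $K\in V$. It is convex. We claim that it contains
$$P_\tau=M_2E(s)\big((1-\kappa)e^{-(s-r)\tau},\ \kappa e^{a\tau}\big)$$
whenever $\tau\in I_i$ is at distance at least $C$ from the endpoints $\tau'<\tau''$.

If not, $P_\tau$ is strictly separated from $\mathcal C$ by a functional with positive coefficients, which we may write as $(e^{(s-r)u},e^{-au})$ with $u\in\mathbf R$. Its value at $P_\tau$ is
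$$M_2E(s)\big[(1-\kappa)e^{(s-r)(u-\tau)}+\kappa e^{a(\tau-u)}\big]\ge M_2E(s).$$
By (23), its infimum on $\mathcal C$ is at most
$$M_2E(s)\max\{1,\ e^{(s-r)(u-\tau'')},\ e^{a(\tau'-u)}\}.$$
For large $C$ this does not exceed the value at $P_\tau$, which is a contradiction.

By (2), (3) and (11), the claim gives $J_V(y)\le M_2^2J_0(y)$ for $y=y_se^{-2\beta\tau}$. Take $\Delta=\Delta(s_i,M)$. These values of $y$ cover an interval $[y_1,y_1z^{N_i}]$ with
$$\frac{N_i}\ell\to\frac{s_i'-s_i}{\beta(s_i')\,\Delta(s_i,M)}.\tag{24}$$

*Step 3: localization in frequency.* We must rule out that different intervals $I_i$ share the same statistics. Cut the line of $\log|\omega|$ at the midpoints of the gaps. Let $\Pi_i$ be the frequency projection onto the band containing $I_i$. Let $\Pi_-$ and $\Pi_+$ be the projections onto all lower and all higher bands.

For $y$ in our interval, $w\ge e^{c\ell}y$ on the lower bands and $w\le e^{-c\ell}y$ on the higher ones. The norm of $\chi$ on the lower bands is at most $e^{-c\ell}\sqrt{J_0(y)/y}$. Hence every $K$ with $b_s(K)^2+y\|K\|^2\le M^2J_0(y)$ satisfies
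$$y\|\Pi_-K\|^2\le e^{-c\ell}J_0(y),\qquad\int w\,|\widehat{\Pi_+K}|^2\le e^{-c\ell}J_0(y).\tag{25}$$

Let $D=\mathrm{Id}-\frac12\Pi_+$ and $V_n=D^nV$. Let $k_{n,y}$ be the normalized minimizer for $V_n$. Applying $D$ to the minimizer and using (25), we get, as long as $J_{V_n}(y)\le M^2J_0(y)$,
$$\frac{J_{V_{n+1}}(y)}{J_0(y)}\le\frac{J_{V_n}(y)}{J_0(y)}-\frac34\|\Pi_+k_{n,y}\|^2+e^{-c\ell}.$$
By induction, $J_{V_n}\le M_3^2J_0$ for $n\le\sqrt\ell$, and $\sum_{n\le\sqrt\ell}\|\Pi_+k_{n,y}\|^2\le C$. So for some $n\le\sqrt\ell$,
$$\int_{y_1}^{y_1z^{N_i}}\|\Pi_+k_{n,y}\|^2\,\frac{dy}y\le C\sqrt\ell.\tag{26}$$

Apply Lemma 6 to this $V_n$ with $M'=M_3$. Let $A:\mathbf R^{N_i}\to V_n$ have columns $k_{n,x_j}$. Then
$$\operatorname{tr}A^*A\le CN_i,\qquad\det A^*A\ge c^{N_i},\qquad\|\Pi_-A\|\le e^{-c\ell},\qquad\operatorname{tr}A^*\Pi_+A=o(N_i).$$
To obtain the last relation, compare each term with its mean over an interval of length $h$ in $\log y$. The Lipschitz bound and (26) give the bound $C\sqrt\ell/h+ChN_i$, and $h>0$ is arbitrarily small.

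Fix $\gamma>0$. Any product of eigenvalues of $A^*A$ is at most $e^{\operatorname{tr}A^*A}$. So at most $\gamma N_i$ singular values of $A$ lie below a suitable constant $c_\gamma>0$. Only $o(N_i)$ singular values of $\Pi_+A$ exceed $c_\gamma/2$. Thus, on a subspace of dimension at least $(1-2\gamma)N_i$,
$$\|Ax\|\ge c_\gamma|x|,\qquad\|\Pi_+Ax\|\le c_\gamma|x|/2,\qquad\text{and hence}\qquad\|\Pi_iAx\|\ge c_\gamma|x|/2.$$
Its image under $D^{-n}A$ is a subspace $V^{(i)}\subset V$ of the same dimension, and every $K\in V^{(i)}$ satisfies
$$\|\Pi_-K\|\le e^{-c\ell}\|\Pi_iK\|,\qquad\|\Pi_+K\|\le2^{\sqrt\ell}\|\Pi_iK\|.\tag{27}$$

*Step 4: counting.* The spaces $V^{(i)}$ are linearly independent. Indeed, let $\sum K_i=0$ with $K_i\in V^{(i)}$, and put $a_i=\|\Pi_iK_i\|$. Applying $\Pi_i$ and using (27),
$$a_i\le e^{-c\ell}\sum_{j>i}a_j+2^{\sqrt\ell}\sum_{j<i}a_j.$$
For the index $i$ maximizing $a_i\exp\{-ic\ell/(2i_0)\}$, the right side is at most $a_i/2$ when $\varepsilon$ is small. So all $a_i$ vanish, and by (27) all $K_i$ vanish.

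It follows that $m_\varepsilon\ge(1-2\gamma)\sum_iN_i$. By (24), $\sum_iN_i/\ell$ converges to a Riemann sum, which can be made arbitrarily close to the integral in (9) by the choice of $q$ and of the intervals. Let $\gamma\to0$. □

**Proof of Theorem 3(ii) and (iii).** By Lemma 4(iii), uniformly in $s$ as $M\downarrow1$,
$$\frac{\pi^2}{\Delta(s,M)}=\log\frac{4\sin\pi\kappa(s)}{M-1}+o(1).$$
Insert this in (9), and use $\int ds/\beta=H$ and $M^p-1\sim p(M-1)$. This proves (ii).

For (iii), take a small constant step $\Delta$ and $\gamma=e^{-\pi^2/\Delta}$ in (21). By Lemma 4(iii), (R2) holds with $\Xi(t)=\exp(Cte^{-\pi^2/\Delta})$. Proposition 1(ii) applies when $\pi^2/\Delta=\log(Cp)$, and gives $\theta_c(p)\le\pi^{-2}H\log(Cp)$.

For the converse, suppose that $S_s$ decreases in $|\xi|$. Taking $y=S_s(\pi\theta\beta/H)$ in (6) gives
$$\Gamma(\theta)\ge\inf_s\int_{|\xi|>\pi\theta\beta/H}S_s(\xi)\,d\xi.\tag{28}$$
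The Fourier transform turns $U_\tau$ into $U_{-\tau}$, so $S_s$ can be computed from $\hat g_s$. The beta integral yields
$$S_s(\xi)\propto\Big|\int\frac{e^{(a-i\xi)u}}{1+e^{2\beta u}}\,du\Big|^2\propto\frac1{\cosh(\pi\xi/\beta)+\cos\pi\kappa}.$$
Thus (28) applies, and $\Gamma(\theta)\ge ce^{-\pi^2\theta/H}$. Theorem 2 now gives $\theta_c(p)\ge\pi^{-2}H\log p-C$. □

**Proof of Theorem 4.** Direct integration in (5) gives
$$S_s(\xi)\propto\frac1{(a^2+\xi^2)(\beta^2+\xi^2)}.$$
By (28), $\Gamma(\theta)\ge c\theta^{-3}$ for $\theta\ge1$. Both lower bounds follow from Theorems 1 and 2.

For the upper bounds, take a constant step $\Delta\le1$ and write $E=E(s)$. Put $E_0=Ee^{-st\Delta/\beta}$ and $E_1=Ee^{s(1-t)\Delta/\beta}$. Define $u\in[0,1]$ by $(1-u)E_0+uE_1=E$, so that $u\le Ct$. Let
$$G(x)=(1-u)(E_0-|x|^s)_++u\,(E_1-|x|^s)_+,\qquad Q=Q^{s,t}=G\Big/\int G.$$
Then (R1) holds. The kernel $Q$ is an even probability density, so $b_{s'}(Q)=\int Q|x|^{s'}$ for every $s'$ in the scale. These densities and their supports are uniformly bounded, which gives (R3).

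The function $G$ equals $g_s$ outside a shell of volume $O(\Delta)$, and $|G-g_s|\le Ct\Delta$ on that shell. Hence $\|Q-K_s\|^2\le Ct^2\Delta^3$. We have
$$\|Q\|\le\langle Q,g_s\rangle+\frac{\|Q-K_s\|^2}{2\|K_s\|},\qquad g_s+|x|^s=E+(|x|^s-E)_+.$$
Therefore
$$b_s(Q)+\|Q\|\le E+\int Q\,(|x|^s-E)_++Ct^2\Delta^3\le E\exp(Ct\Delta^3).$$
The rule has cost $H/\Delta$. Apply Proposition 1(i) with $\Delta=2H/\theta$, and Proposition 1(ii) with $\Delta=(Cp)^{-1/3}$. □
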